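# Laplace's Method Turns Nonsmooth and Singular Deep Networks into Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Khan et al. (2019) proved that the Laplace approximation of a deep neural network (DNN) is a Gaussian-process (GP) posterior, provided that the network is smooth at the minimum and the Hessian is replaced by the Gauss–Newton matrix. We remove both conditions and allow the Hessian to be singular. We also prove that the resulting GP describes the true posterior of the nonlinear network. For almost every label vector, and around every local minimum, the rescaled training outputs at temperature $T$ converge to this GP at the optimal Wasserstein rate $\sqrt T$. For almost every prior mean, the same holds at test inputs. For homogeneous ReLU networks with nonzero weights, the limit is never the posterior given by the neural tangent kernel. We find the correct kernel for one hidden layer, and show that deeper networks require a larger noise variance.

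## 1 Introduction

Gaussian processes provide closed-form uncertainty estimates, so it is useful to know when a trained DNN can be treated as one. The DNN2GP approach of Khan et al. [1] gives an answer at finite width. Their Theorem 1 takes the Laplace approximation at a minimum of the loss, applies the generalized Gauss–Newton (GGN) approximation, and identifies the result with the posterior of a linear model. The kernel of this model is the neural tangent kernel (NTK) [2].

Three gaps separate this theorem from the network's own posterior. First, the GGN approximation discards part of the Hessian. Second, minima can lie on ReLU kinks or on singular sets of minimizers, where the usual Laplace approximation is undefined. Third, the theorem relates two approximations to each other, and does not show that either describes the nonlinear network.

In this paper, we address all three. Theorem 1 constructs the linear model for the exact Hessian, at minima that may be nonsmooth and singular. Theorem 2, our main result, shows that the construction applies at every local minimum for generic data, and that its GP is the low-temperature limit of the true posterior. Theorems 3 and 4 show that this GP differs from that of [1] for ReLU networks.

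### 1.1 Related Work

Laplace approximations for neural networks go back to MacKay [3]. Immer et al. [4] extend DNN2GP to predictions with non-Gaussian likelihoods, by viewing the GGN approximation as a linearization of the model. Recent work continues to use linearized networks and positive semi-definite substitutes for the Hessian [5, 6]. Our limit theorem concerns the original network.

Laplace's method is classical at nondegenerate minima. It extends to smooth manifolds of minima [7] and to minima on a boundary [8]. In singular models, the posterior over weights need not be asymptotically Gaussian [9]. Accordingly, Kreer et al. [10] derive Hessian formulas for posterior covariances only in nonsingular models, and Lyons Keenan et al. [11] use them for networks only as intuition. We show that, for the training outputs, the Hessian formula is generically correct even in singular models.

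The closest results for nonsmooth problems concern minimizers. Drusvyatskiy et al. [12] show that a generic linear perturbation of a semialgebraic function has isolated, stable minimizers on smooth "active" manifolds. Hessians along such manifolds determine degrees of freedom in convex regression [13] and the limit laws of estimators [14]. We borrow the use of Sard's theorem from [12] and the restricted Hessian from this line of work. Our minimizers need not be isolated, and we control the whole posterior around them. For this we combine subanalytic integration [15, 16] with the quasi-power method of H.-K. Hwang [17].

## 2 Tame Networks and Their Posteriors

We are given inputs $X=(x_1,\dots,x_N)$ in $\mathbb R^D$ and labels $y=(y_1,\dots,y_N)\in\mathbb R^{NK}$. The network $f_w(x)\in\mathbb R^K$ has weights $w\in\mathbb R^P$, and $f_w(X)$ denotes its stacked outputs. The loss is

$$
\bar\ell(w):=\sum_{i=1}^N \ell(y_i,f_w(x_i))+\frac\delta2|w-w_0|^2,\qquad \ell(y_i,f):=A(f)-y_i^\top f, \tag{1}
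$$

where $\delta>0$ and $A$ is real-analytic with $\nabla^2A\succ0$. Up to constants and a rescaling of labels, this covers the squared loss, the logistic loss, and softmax cross-entropy with one logit fixed at zero.

The posterior at temperature $T$ is

$$
p_T(w)\propto e^{-\bar\ell(w)/T}. \tag{2}
$$

The model in [1] has $T=1$ and prior mean $w_0=0$. Taking $T=1/n$ corresponds to observing the dataset $n$ times with a fixed weight decay per example. Temperature multiplies all Laplace covariances by $T$, so we write them at $T=1$.

A *box* is a product of nondegenerate compact intervals with rational endpoints. We call a network *tame* if, for each $x$, the map $w\mapsto f_w(x)$ is Lipschitz and subanalytic on every box. Every finite composition of real-analytic maps and maxima is tame. This includes networks built from ReLU, tanh, GELU, convolutions, max-pooling and softmax attention. All networks below are tame.

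Fix a finite list $X'$ of query inputs. We also fix a partition of $\mathbb R^P$ into embedded analytic submanifolds, called *pieces*, such that

- $f_w(X)$ and $f_w(X')$ are analytic in $w$ on each piece, and
- each box meets finitely many pieces, each in a subanalytic set.

Such a partition always exists (Appendix A.2), and we choose it independently of $y$ and $w_0$. For an analytic network, the single piece $\mathbb R^P$ suffices. For a ReLU network, the pieces can be obtained by subdividing the sets on which every pre-activation has a fixed sign in $\{-,0,+\}$.

## 3 Relating Minima to GP Inference via the Exact Hessian

In this section, we carry out the three steps of DNN2GP without the GGN approximation. Let $w_*$ be a local minimum of (1).

**Step A (Laplace Approximation on a Piece):** Let $\psi(u)$, $u\in\mathbb R^d$, be a local analytic parametrization of the piece containing $w_*$. We choose it so that $\psi(0)=w_*$ and $B:=\partial_u\psi(0)$ has orthonormal columns. Define

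$$
J(x):=\partial_u f_{\psi(u)}(x)\big|_{u=0},\qquad J:=J(X),\qquad H:=\nabla_u^2\,\bar\ell(\psi(u))\big|_{u=0}\succeq0 .
$$

Let $r$ stack the residuals $\nabla A(f_{w_*}(x_i))-y_i$, and let $\Lambda$ be block diagonal with blocks $\nabla^2A(f_{w_*}(x_i))$. With $b:=\delta B^\top(w_*-w_0)$, stationarity and the chain rule give

$$
J^\top r+b=0,\qquad H=J^\top\Lambda J+\delta I+R, \tag{3}
$$

where

$$
R:=\nabla_u^2\big[r^\top f_{\psi(u)}(X)+\delta(w_*-w_0)^\top\psi(u)\big]_{u=0}.
$$

The *exact Laplace approximation* is $u\sim\mathcal N(0,H^+)$, where $H^+$ is the pseudo-inverse. If the piece is open and $H\succ0$, this is the usual Laplace approximation. Its covariance in function space is

$$
C(x,x'):=J(x)H^+J(x')^\top . \tag{4}
$$

We call $w_*$ *admissible* if $\ker H\subseteq\ker J$. This holds when $H\succ0$, which is assumed in [1]. Theorem 2 will show that, for almost every $y$, it holds at every local minimum.

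**Step B (Linear Model):** As in [1, Theorem 2], we allow the noise precision to be scaled by a factor $\beta>0$. Define

$$
\rho:=\lambda_{\max}\big(\Lambda^{1/2}C(X,X)\Lambda^{1/2}\big),\qquad Q_\beta:=\delta I+R+(1-\beta)J^\top\Lambda J .
$$

For the transformed outputs $\tilde y:=-(\beta\Lambda)^{-1}r$, consider the model

$$
\tilde y=Ju+\epsilon,\qquad \epsilon\sim\mathcal N\big(0,(\beta\Lambda)^{-1}\big),\qquad u\sim\mathcal N\big(-Q_\beta^+b,\;Q_\beta^+\big). \tag{5}
$$

**Theorem 1.** *Let $w_*$ be admissible.*

1. *If $\beta\rho<1$, then (5) is well defined and its posterior is the exact Laplace approximation $\mathcal N(0,H^+)$.*
2. *If $\beta\rho\ge1$, then no GP regression model with noise covariance $(\beta\Lambda)^{-1}$ has posterior covariance $C(X,X)$ at the training inputs. If $\beta\rho>1$, then $C(X,X)$ is not even a limit of such covariances.*

The proof is elementary and appears in Appendix A.1.

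**Step C (GP Model):** For $\beta\rho<1$, setting $g(x):=J(x)u$ turns (5) into the GP regression model

$$
\tilde y=g(X)+\epsilon,\qquad g\sim\mathcal{GP}\big(-J(x)Q_\beta^+b,\;J(x)Q_\beta^+J(x')^\top\big). \tag{6}
$$

Its posterior is $\mathcal{GP}(0,C)$, and $g$ represents the deviation $f_w-f_{w_*}$.

**Relationship to DNN2GP:** The proof of Theorem 1 uses only (3), $\Lambda\succ0$, $H\succeq0$ and admissibility. It therefore applies to the losses and networks of [1], and remains valid if $R$ is deleted. In that case $\rho<1$ and $Q_1=\delta I$. Taking $\beta=1$, $w_0=0$ and $\psi(u)=w_*+u$, and adding $Jw_*$ to $\tilde y$, recovers [1, Theorem 1] and the NTK.

## 4 Relating the True Posterior to GP Inference via Tempering

We now show that the posterior of (6) describes the network itself. Consider the following three settings.

- **(a) Training inputs.** $X'=X$, the inputs and $w_0$ are arbitrary, and $y$ lies outside a Lebesgue-null set.
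- **(b) Test inputs, generic prior mean.** $X$, $X'$ and $y$ are arbitrary, and $w_0$ lies outside a null set.
- **(c) Test inputs, any prior mean.** The network is jointly analytic in $(w,x)$, $N>2P$, and $X'$ and $w_0$ are arbitrary. First $X$, and then $y$, is chosen outside a null set.

We write $W_1$ for the Wasserstein-1 distance.

**Theorem 2.** *In each of the settings (a), (b) and (c), the null sets can be chosen so that the following holds. Every local minimum $w_*$ of $\bar\ell$ is admissible. If $w_*$ is interior to a box $\Omega$ and minimizes $\bar\ell$ on it, then there is a constant $c$ such that, for all small $T$ and $w\sim p_T(\,\cdot\mid\Omega)$,*

$$
W_1\!\left(\operatorname{Law}\Big(\frac{f_w(X')-f_{w_*}(X')}{\sqrt T}\Big),\;\mathcal N\big(0,C(X',X')\big)\right)\le c\sqrt T . \tag{7}
$$

*Suppose also that $w_*$ is a global minimum, each $\ell(y_i,\cdot)$ is bounded below, and $|f_w(X')|$ grows at most exponentially in $|w|$. Then (7) holds for $w\sim p_T$ without conditioning.*

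The proof is in Appendix A.2. It first shows that the partition function factors into an exponential of the minimal loss and a correction. The correction contains the effect of all singularities, and its logarithm generically has bounded derivatives in the labels or the prior mean. It therefore does not affect fluctuations of size $\sqrt T$.

In (a) and (c), the minimizers in $\Omega$ may form a singular set of positive dimension. The theorem implies that all interior minimizers give the same $C(X',X')$. Setting (b) covers hard class labels and overparametrized ReLU networks. It holds almost surely when the prior is centered at a random initialization with a density, however small its scale.

**Sharpness:** The rate in (7) cannot be improved, and (a) cannot be extended to all test inputs. To see this, take $f_w(x)=(wx)_+$ with the squared loss and one example $x_1=1$, $y<0$. Then

$$
\bar\ell(w)-\bar\ell(0)=(-y-\delta w_0)\,w_++\delta w_0\,(-w)_++\tfrac12w_+^2+\tfrac\delta2w^2 .
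$$

For $0\le w_0<-y/\delta$, the minimum is the piece $\{0\}$, so $C=0$. If $w_0>0$, then $w/T$ converges to a two-sided exponential law, and the distance in (7) at $x_1$ has order $\sqrt T$. If $w_0=0$, then the test output $f_w(-1)/\sqrt T$ has a half-normal limit for every $y<0$.

## 5 Results for ReLU Networks

In this section, $w_0=0$ and

$$
f_w(x)=W_L\big(W_{L-1}\cdots(W_1x)_+\cdots\big)_+,\qquad L\ge2 .
$$

First-layer biases can be included through a constant input coordinate. Proofs are in Appendix A.3.

### 5.1 The Effect of Depth

**Theorem 3.** *For almost every $y$ and every local minimum $w_*\neq0$, with $f_*:=f_{w_*}(X)$,*

$$
\rho\;\ge\;\frac{L^2f_*^\top\Lambda f_*}{L^2f_*^\top\Lambda f_*-(L-2)\,\delta|w_*|^2},
$$

*and the denominator is positive. In particular, $\rho\ge1$, and $\rho>1$ when $L\ge3$.*

Combined with Theorems 1 and 2, this shows that the covariance of [1] is never the limiting posterior covariance at such a minimum. For $L\ge3$, no choice of kernel can repair it while the noise stays at $\Lambda^{-1}$. The noise must be inflated, and the factors that work are exactly those greater than $\rho$.

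### 5.2 The Kernel for One Hidden Layer

Let $f_w(x)=\sum_ja_j(v_j^\top x)_+$ be scalar. We define the pieces by the signs of all $a_j$ and $v_j^\top x_i$, and by whether each $v_j$ is zero.

Below, $a_j$ and $v_j$ are the weights at $w_*$, and $j$ ranges over neurons with $a_j\ne0$. Put $\chi_j(x):=\mathbf 1[v_j^\top x>0]$. Let $\Pi_j$ be the orthogonal projector onto the vectors perpendicular to $v_j$ and to every $x_i$ with $v_j^\top x_i=0$.

**Theorem 4.** *Every local minimum $w_*\ne0$ is admissible and has $\rho=1$. On the training inputs, and on inputs with all $v_j^\top x\neq0$, the function $C$ is the posterior covariance for regression with noise $\Lambda^{-1}$ and prior*

$$
g(x)=\sum_j\gamma_j\,(v_j^\top x)_++g_0(x),\qquad g_0\sim\mathcal{GP}\Big(0,\;\delta^{-1}\sum_ja_j^2\,\chi_j(x)\chi_j(x')\,x^\top\Pi_jx'\Big).
$$

*Here $\gamma$ has a flat prior on the row space of the matrix $[(v_j^\top x_i)_+]_{ij}$.*

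This is a GP with explicit basis functions [18, Section 2.7], and it requires no second derivatives of the network. The NTK has the same form, but gives each $\gamma_j$ variance $2/\delta$ and keeps the kink directions that $\Pi_j$ removes. The flat prior reflects the known equivalence between weight decay and an $\ell_1$ penalty on neuron amplitudes [19].

### 5.3 Small Residuals Do Not Rescue the GGN Approximation

Minima on kinks are known to occur in ReLU networks [20]. The following example shows their effect on uncertainty.

Take one neuron, the squared loss with unit noise, and inputs $x_1=(1,1)$, $x_2=(1,-1)$, $x_3=(0,1)$. Let the labels lie in the open set

$$
y_1+y_2>3\delta,\qquad 0<y_1-y_2<-y_3 .
$$

With $t:=(y_1+y_2-\delta)/2$, the point $a=\sqrt t$, $v=(\sqrt t,0)$ is a local minimum. Under $C$, the variance of $g(x_1)-g(x_2)$ is $0$. Under the GP of [1], it exceeds $1$ for every choice of the ReLU derivative at zero in $[0,1]$. This gap persists as $\delta\to0$ and $y\to(1,1,0)$, although all residuals then vanish.

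## 6 Discussion and Future Work

We have extended the DNN2GP identity to the exact Hessian at nonsmooth and singular minima. We have also proved that its GP is generically the low-temperature limit of the true posterior.

The limit is taken with the network and dataset fixed, and the constant in (7) is not explicit. We therefore make no accuracy claim at $T=1$. Bounding this constant in terms of width and depth remains open. We also do not treat the variational iterates of [1, Theorem 2]. Finally, the kernel in Theorem 4 is simple to compute, and it would be useful to compare it with the NTK in experiments.

## References

[1] M. E. Khan, A. Immer, E. Abedi, M. Korzepa. Approximate inference turns deep networks into Gaussian processes. NeurIPS, 2019.

[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

[3] D. MacKay. A practical Bayesian framework for backpropagation networks. Neural Computation, 1992.

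[4] A. Immer, M. Korzepa, M. Bauer. Improving predictions of Bayesian neural nets via local linearization. AISTATS, 2021.

[5] S. Raha, K. Khare, R. K. Patra. Optimality of sub-network Laplace approximations: New results and methods. arXiv:2605.09075, 2026.

[6] S. Pal, P. Rai. Scale-invariant empirical-Bayes Laplace approximation for ReLU networks. arXiv:2611.12031, 2026.

[7] C.-R. Hwang. Laplace's method revisited: Weak convergence of probability measures. Ann. Probab., 1980.

[8] N. Bochkina, P. Green. The Bernstein–von Mises theorem and nonregular models. Ann. Statist., 2014.

[9] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[10] P. A. Kreer, W. Wu, M. Adam, Z. Furman, J. Hoogland. Bayesian influence functions for Hessian-free data attribution. arXiv:2509.26544, 2025.

[11] H. Lyons Keenan, C. Leckie, S. Erfani. Mechanistic anomaly detection via functional attribution. arXiv:2604.18970, 2026.

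[12] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim., 2016.

[13] S. Vaiter, C. Deledalle, J. Fadili, G. Peyré, C. Dossal. The degrees of freedom of partly smooth regularizers. Ann. Inst. Statist. Math., 2017.

[14] D. Davis, D. Drusvyatskiy, L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632, 2023.

[15] G. Comte, J.-M. Lion, J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. Illinois J. Math., 2000.

[16] R. Cluckers, D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. Duke Math. J., 2011. arXiv:0911.4373.

[17] H.-K. Hwang. On convergence rates in the central limit theorems for combinatorial structures. European J. Combin., 1998.

[18] C. Rasmussen, C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

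[19] B. Neyshabur, R. Tomioka, N. Srebro. In search of the real inductive bias: On the role of implicit regularization in deep learning. ICLR Workshop, 2015.

[20] T. Laurent, J. von Brecht. The multilinear structure of ReLU networks. ICML, 2018.

[21] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Math. J., 1996.

[22] E. Bierstone, P. Milman. Semianalytic and subanalytic sets. Publ. Math. IHÉS, 1988.

[23] J. Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. Invent. Math., 1967.

## A Proofs

Positive constants $c,c'$ may change from line to line and never depend on $T$.

### A.1 Proof of Theorem 1

Let $\mathcal U:=\operatorname{range}H$. Admissibility gives $\operatorname{range}J^\top\subseteq\mathcal U$. Hence $b=-J^\top r\in\mathcal U$, and $Q_\beta=H-\beta J^\top\Lambda J$ vanishes on $\mathcal U^\perp$. By the definition of $\rho$,

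$$
u^\top J^\top\Lambda Ju\le\rho\,u^\top Hu\qquad(u\in\mathcal U),
$$

and $\rho$ is the smallest nonnegative constant with this property.

If $\beta\rho<1$, then $Q_\beta\succ0$ on $\mathcal U$, so the prior in (5) has a density on $\mathcal U$. Up to a constant, the posterior log-density is

$$
-\tfrac12u^\top Q_\beta u-b^\top u-\tfrac\beta2u^\top J^\top\Lambda Ju+\beta\,\tilde y^\top\Lambda Ju=-\tfrac12u^\top Hu-(b+J^\top r)^\top u .
$$

The last term vanishes by (3). This proves part 1.

For part 2, put $\Sigma:=(\beta\Lambda)^{-1}$. A GP prior with kernel matrix $\kappa\succeq0$ has posterior covariance

$$
\kappa-\kappa(\kappa+\Sigma)^{-1}\kappa=\Sigma-\Sigma(\kappa+\Sigma)^{-1}\Sigma\prec\Sigma .
$$

If this equals $C(X,X)$, then $\beta\rho<1$. If $C(X,X)$ is a limit of such matrices, then $\beta\rho\le1$. ∎

### A.2 Proof of Theorem 2

We write the posterior as an exponential family and prove a limit theorem for its sufficient statistic. We then transfer the result to the network outputs.

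**Tools.** "Subanalytic" means globally subanalytic. We use three known results.

**(S1)** [21, 22] Subanalytic sets are closed under Boolean operations and projections, and hence under first-order definitions such as closures, maxima and limits. Each is a finite disjoint union of subanalytic embedded analytic submanifolds, on which a given subanalytic map can be required to be analytic. Its boundary is null. Every point of its closure is the endpoint of an analytic arc in the set. Dimension is preserved by closure and is not increased by subanalytic maps. The dimension of a family is at most that of its base plus the largest dimension of a fiber.

Applying (S1) in each half-open unit cube of the integer grid gives the partition in Section 2.

**(S2)** [15; 16, Theorem 1.3] The volume of a subanalytic family of subsets of a box is a polynomial in subanalytic functions of the parameters and logarithms of positive subanalytic functions.

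**(S3)** [16, Theorem 2.4; due to Lion–Rolin and Parusiński] Given finitely many subanalytic functions on $\mathbb R^m\times(0,1)$, this domain has a finite partition into graphs of analytic subanalytic functions and bands between such graphs. On each band, each given function has the form

$$
a(\vartheta)\,|t-\tau(\vartheta)|^{q}\;\Upsilon\big(a_1(\vartheta)|t-\tau(\vartheta)|^{q_1},\dots,a_k(\vartheta)|t-\tau(\vartheta)|^{q_k}\big).
$$

The exponents are rational, and $a,a_j,\tau$ are analytic. The argument of $\Upsilon$ is bounded, and $\Upsilon$ is analytic and nonzero on the closure of its range. Either $\tau\equiv0$, or $\tau(\vartheta)/2\le t\le2\tau(\vartheta)$ on the band.

**The exponential family.** We choose a statistic $S(w)\in\mathbb R^m$, a parameter $\theta\in\mathbb R^m$ and a potential $U(w)$ as follows.

| Setting | $S(w)$ | $\theta$ | $U(w)$ |
|---|---|---|---|
| (a), (c) | $f_w(X)$ | $y$ | $\sum_iA(f_w(x_i))+\frac\delta2\lvert w-w_0\rvert^2$ |
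| (b) | $w$ | $\delta w_0$ | $\sum_i\ell(y_i,f_w(x_i))+\frac\delta2\lvert w\rvert^2$ |

In each case, $\bar\ell=U-\theta^\top S$ up to a constant. The functions $U$ and $S$ do not depend on $\theta$. They are continuous, subanalytic on boxes, and analytic on pieces.

There are countably many boxes, so we may fix one box $\Omega$ and discard null sets that depend on it. Define

$$
\Phi(\theta):=\max_{w\in\Omega}\big[\theta^\top S(w)-U(w)\big],\qquad E(\theta,w):=\Phi(\theta)+U(w)-\theta^\top S(w),
$$

$$
Z_T(\theta):=\int_\Omega e^{(\theta^\top S(w)-U(w))/T}\,dw,\qquad V(\theta,t):=\operatorname{vol}\{w\in\Omega:E(\theta,w)\le t\}.
$$

The functions $\Phi$ and $E$ are subanalytic, and $E\ge0$ on $\mathbb R^m\times\Omega$. In particular, $\Phi$ is analytic near almost every $\theta$. The function $Z_T$ is entire.

We first compute the derivatives of $\Phi$. At a minimizer, let $\psi$ and $H$ be as in Step A, and put $J_S:=\partial_u(S\circ\psi)(0)$.

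**Lemma 1.** *For almost every $\theta$, the following holds at every minimizer $w_*\in\operatorname{int}\Omega$ of $E(\theta,\cdot)$. There is an analytic map $u(h)$, defined for small $h\in\mathbb R^m$ and with $u(0)=0$, such that $w(h):=\psi(u(h))$ minimizes $E(\theta+h,\cdot)$ on $\Omega$. With $\dot u:=\partial_hu(0)$,*

$$
\nabla\Phi(\theta)=S(w_*),\qquad \ker H\subseteq\ker J_S,\qquad C_S:=\nabla^2\Phi(\theta)=J_S\dot u=J_SH^+J_S^\top .
$$

*Proof.* For each piece $\mathcal M$ that meets $\Omega$, use (S1) to split

$$
\{(\theta,w):w\in\mathcal M\cap\Omega,\ E(\theta,w)=0\}
$$

into finitely many analytic manifolds. By Sard's theorem, almost every $\theta$ is a regular value of the projection $(\theta,w)\mapsto\theta$ on all of them.

For such $\theta$, the projection is a submersion at $(\theta,w_*)$. It therefore has an analytic local section $h\mapsto(\theta+h,w(h))$ through this point. The section stays in the piece of $w_*$, which defines $u(h)$.

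Since $\Phi(\theta+h)=(\theta+h)^\top S(w(h))-U(w(h))$, the function $\Phi$ is analytic near $\theta$. The affine function $\vartheta\mapsto\vartheta^\top S(w(h))-U(w(h))$ touches $\Phi$ from below at $\theta+h$. Hence $\nabla\Phi(\theta+h)=S(w(h))$, and $C_S=J_S\dot u$.

For small $h$, the point $w(h)$ is interior to $\Omega$, so it is stationary along its piece:

$$
\nabla_u(U\circ\psi)(u(h))=\partial_u(S\circ\psi)(u(h))^\top(\theta+h).
$$

Differentiating at $h=0$ gives $H\dot u=J_S^\top$. Thus $J_S=\dot u^\top H$, which proves the kernel inclusion. Finally,

$$
J_SH^+J_S^\top=\dot u^\top HH^+H\dot u=J_S\dot u.\qquad\blacksquare
$$

Next, we show that the volume near the minimizers depends regularly on $\theta$.

**Lemma 2.** *For almost every $\theta$, there are a complex ball $O$ around $\theta$, numbers $\varepsilon\in(0,1/e)$ and $\lambda\ge0$, and an integer $n\ge0$ with the following property. The function $V$ extends continuously to $O\times(0,\varepsilon]$, holomorphically in its first argument. The ratio*

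$$
\frac{V(\vartheta,t)}{t^\lambda\log^n(1/t)}
$$

*is bounded there, and converges uniformly as $t\to0$ to a holomorphic function $\nu(\vartheta)$ with $\nu(\theta)\ne0$.*

*Proof.* Represent $V$ on $\mathbb R^m\times(0,1)$ by (S2), and apply (S3) to the functions in this representation. For each band, consider the set of $\vartheta$ such that $(\vartheta,t)$ lies in that band for all small $t>0$. These finitely many subanalytic sets cover $\mathbb R^m$, so almost every $\theta$ is interior to one of them. The corresponding band contains a neighborhood of $\theta$ times an interval $(0,\varepsilon]$.

Letting $t\to0$ shows that $\tau\equiv0$ on this band. Boundedness then forces $a_j$ to vanish near $\theta$ whenever $q_j<0$. So, for a common integer $p\ge1$, each prepared function equals

$$
t^q\,a(\vartheta)\,\upsilon(\vartheta,t^{1/p}),
$$

where $pq$ is an integer and $\upsilon$ is analytic and nonzero at $(\theta,0)$. If the function is positive, then $a(\theta)\upsilon(\theta,0)>0$. Its logarithm is then $q\log t$ plus an analytic function of $(\vartheta,t^{1/p})$.

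Consequently, after shrinking the neighborhood and $\varepsilon$,

$$
V(\vartheta,t)=t^\lambda\sum_{j=0}^{n'}\nu_j(\vartheta,t^{1/p})\log^j(1/t),
$$

where the $\nu_j$ are holomorphic on a polydisc around $(\theta,0)$.

We have $V>0$, because $E(\vartheta,\cdot)$ is continuous and has a zero in the box. By factoring out a power of $t^{1/p}$, we may therefore assume that some $\nu_j(\cdot,0)$ is not identically zero. Let $n$ be the largest such index, and set $\nu:=\nu_n(\cdot,0)$. The terms with $j>n$ are $O(t^{1/p}\log^j(1/t))$, and those with $j<n$ are $O(\log^{n-1}(1/t))$. This gives boundedness and uniform convergence on any smaller polydisc.

The real zero set of $\nu$ is null. Countably many of the neighborhoods just constructed cover almost all of $\mathbb R^m$. So almost every $\theta$ has such a representation with $\nu(\theta)\ne0$. Finally, $\lambda\ge0$ because $V\le\operatorname{vol}\Omega$ at real points. ∎

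We now convert this into a factorization of the partition function.

**Lemma 3.** *For almost every $\theta$, there is $s>0$ such that, for all small $T$ and all $z\in\mathbb C^m$ with $|z|<s$,*

$$
\frac{Z_T(\theta+z)}{Z_T(\theta)}=\exp\Big(\frac{\Phi(\theta+z)-\Phi(\theta)}T+g_T(z)\Big).
$$

*Here $\Phi$ is extended holomorphically, and $g_T$ is holomorphic with $g_T(0)=0$ and $|g_T|\le1$.*

*Proof.* Take $O$ from Lemma 2, with radius $3s_0$ small enough that $\Phi$ has a bounded holomorphic extension to it. Put $G_T:=Z_Te^{-\Phi/T}$. For real $\vartheta\in O$, Fubini's theorem gives

$$
G_T(\vartheta)=\int_\Omega e^{-E(\vartheta,w)/T}\,dw=\int_0^\infty e^{-t}\,V(\vartheta,Tt)\,dt .
$$

Let $\widetilde G_T$ be the last integral restricted to $t\le\varepsilon/T$. By Lemma 2, it is holomorphic on $O$. For $T\le1/e$, we have $\log(1/(Tt))\le(1+|\log t|)\log(1/T)$. Dominated convergence therefore gives

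$$
\frac{\widetilde G_T(\vartheta)}{T^\lambda\log^n(1/T)}\longrightarrow\Gamma(\lambda+1)\,\nu(\vartheta)\qquad\text{uniformly on }O. \tag{8}
$$

The difference $\Delta_T:=G_T-\widetilde G_T$ is holomorphic. It satisfies $|\Delta_T|\le ce^{c/T}$ on $O$, and $|\Delta_T|\le\operatorname{vol}(\Omega)\,e^{-\varepsilon/T}$ at real points.

Take a real $\vartheta$ with $|\vartheta-\theta|\le s_0$, and a real unit vector $v$. The function $\zeta\mapsto\log|\Delta_T(\vartheta+\zeta v)|$ is subharmonic on the upper half-disc of radius $s_0$. Let $\omega(\eta)$ be the harmonic measure of the diameter of this half-disc, seen from $i\eta$. The maximum principle gives

$$
\log|\Delta_T(\vartheta+i\eta v)|\le c+\frac{-\varepsilon\,\omega(\eta)+c\,(1-\omega(\eta))}T .
$$

Since $\omega(\eta)\to1$ as $\eta\to0$, we get $|\Delta_T|\le ce^{-\varepsilon/(2T)}$ on a smaller complex ball that does not depend on $T$.

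On that ball, (8) also holds for $G_T$. Hence $G_T(\theta+z)/G_T(\theta)$ converges uniformly to $\nu(\theta+z)/\nu(\theta)$. For small $s$ and $T$, the ratio is within $1/2$ of $1$. Its principal logarithm is the required $g_T$. ∎

Fix $\theta$ satisfying Lemmas 1 and 3, and a minimizer $w_*\in\operatorname{int}\Omega$. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}C_S$, and put

$$
Y:=\frac{S(w)-S(w_*)}{\sqrt T},\qquad w\sim p_T(\,\cdot\mid\Omega).
$$

**Lemma 4.** *As $T\to0$,*

$$
\mathbb E|Y|^2=O(1),\qquad \mathbb E|Y-\Pi Y|=O(\sqrt T),\qquad W_1\big(\operatorname{Law}(\Pi Y),\mathcal N(0,C_S)\big)=O(\sqrt T).
$$

*Proof.* Since $S(w_*)=\nabla\Phi(\theta)$, Lemma 3 gives

$$
\mathbb E\,e^{z^\top Y}=\exp\Big(\frac{\Phi(\theta+\sqrt Tz)-\Phi(\theta)-\sqrt T\,z^\top\nabla\Phi(\theta)}T+g_T(\sqrt Tz)\Big). \tag{9}
$$

Differentiating at zero yields

$$
\mathbb EY=\sqrt T\,\nabla g_T(0),\qquad \operatorname{Cov}Y=C_S+T\,\nabla^2g_T(0).
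$$

Cauchy's estimates bound these derivatives uniformly in $T$, which proves the first two claims.

By Taylor's theorem and the Schwarz lemma, the exponent in (9) equals $\frac12z^\top C_Sz+e_T(z)$, where

$$
|e_T(z)|\le c\sqrt T\,(|z|+|z|^3)\qquad\text{for }|z|\le s/(2\sqrt T).
$$

Identify $\operatorname{range}C_S$ with $\mathbb R^k$, on which $C_S\succ0$. If $k=0$, there is nothing more to prove. Otherwise, let $\zeta\in\mathbb R^k$ be an independent random vector with a Schwartz density and a smooth characteristic function $\phi$ supported in the unit ball. The normalized squared modulus of the Fourier transform of a small bump function is such a density.

Put $\eta:=\sqrt T/s_1$ for a small fixed $s_1>0$. Add $\eta\zeta$ to $\Pi Y$ and to a $\mathcal N(0,C_S)$ vector. This moves each law by $O(\sqrt T)$ in $W_1$. The resulting densities $p$ and $p'$ have characteristic functions whose difference is

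$$
\Psi(\xi)=\phi(\eta\xi)\,\Psi_0(\xi),\qquad \Psi_0(\xi):=e^{-\xi^\top C_S\xi/2}\big(e^{e_T(i\xi)}-1\big).
$$

For complex $\xi$ with $|\xi|\le2/\eta$ and $|\operatorname{Im}\xi|\le1$, we have $|e_T(i\xi)|\le2cs_1(1+|\xi|^2)$. Using $|e^a-1|\le|a|e^{|a|}$ and taking $s_1$ small, we obtain

$$
|\Psi_0(\xi)|\le c\sqrt T\,e^{-c'|\xi|^2}.
$$

When $\eta\le1$, Cauchy's estimates give bounds of the same form for all derivatives up to order $k+2$ on the real ball $|\xi|\le1/\eta$. So the Sobolev norm of $\Psi$ of order $k+2$ is $O(\sqrt T)$. Kantorovich duality, Cauchy–Schwarz and Plancherel's theorem now give

$$
W_1(p,p')\le\int|x|\,|p-p'|\,dx\le c\,\big\|(1+|x|)^{k+2}(p-p')\big\|_{L^2}=O(\sqrt T).\qquad\blacksquare
$$

To pass from $S$ to $F(w):=f_w(X')$, we need the inequality

$$
|F(w)-F(w')|\le c\,|S(w)-S(w')|\qquad(w,w'\in\Omega). \tag{10}
$$

It is trivial in (a), and it is the Lipschitz property of the network in (b). The next lemma proves it in (c).

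**Lemma 5.** *Let the network be jointly analytic, with $N>2P$. For almost every $X$ and every $x\in\mathbb R^D$, there is $c$ such that*

$$
|f_w(x)-f_{w'}(x)|\le c\,|f_w(X)-f_{w'}(X)|\qquad(w,w'\in\Omega).
$$

*Proof.* Write $z=(w,w')$ and $g(z,x):=f_w(x)-f_{w'}(x)$. The ring of germs of real-analytic functions along the compact box $\Omega^2$ is Noetherian [23]. Hence the ideal generated by the components of all $g(\cdot,x)$ is generated by those at finitely many inputs. Stack these generators into a vector $G(z)$. For every $x$, we then have

$$
g(z,x)=M_x(z)\,G(z)\qquad(z\in\Omega^2),
$$

with a matrix $M_x$ that is analytic in $z$. We may assume that $G\not\equiv0$.

Let $\mathcal K$ be the closure of

$$
\{(z,G(z)/|G(z)|):z\in\Omega^2,\ G(z)\ne0\}.
$$

It is compact and subanalytic, with dimension at most $2P$. For $(z,v)\in\mathcal K$, define $h_{z,v}(x):=M_x(z)v$. This is the limit of $g(z',x)/|G(z')|$ as $(z',G(z')/|G(z')|)\to(z,v)$. It is therefore subanalytic in $(z,v,x)$ when $x$ is restricted to a box. Its values at the generating inputs form the unit vector $v$, so $h_{z,v}\not\equiv0$.

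The function $h_{z,v}$ is also analytic on $\mathbb R^D$. Indeed, by (S1) we can take the limit along an analytic arc $z(t)$. Along this arc, $|G(z(t))|\sim ct^k$ for an integer $k\ge0$, and so

$$
h_{z,v}(x)=\frac1{c\,k!}\,\partial_t^k\,g(z(t),x)\big|_{t=0}.
$$

Its zero set therefore has dimension at most $D-1$.

Restrict the inputs to a box. The set of $(z,v,x_1,\dots,x_N)$ with $h_{z,v}(x_i)=0$ for all $i$ has dimension at most $2P+N(D-1)<ND$. Its projection onto $X$ is null.

Thus, for almost every $X$, the continuous function $\sum_i|M_{x_i}(z)v|$ has a positive minimum on $\mathcal K$. This gives $|G(z)|\le c\sum_i|g(z,x_i)|$. Since $M_x$ is bounded on $\Omega^2$, the claim follows. ∎

**Completing the proof.** Every local minimum is an interior minimizer on some box. Lemma 1 then gives admissibility in (a) and (c), where $J_S=J$. In (b), $J_S=B$ is injective, so the same lemma gives $H\succ0$.

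Differentiating (10) along $\psi$ shows that $\ker J_S\subseteq\ker J(X')$. Hence $J(X')=MJ_S$ for some matrix $M$.

For $w\in\Omega$, put $\xi:=S(w)-S(w_*)$. If $|\xi|$ is small, let $w':=w(C_S^+\xi)$ be the minimizer from Lemma 1. Since $J_S\dot u=C_S$, Taylor expansion gives

$$
S(w')-S(w_*)=\Pi\xi+O(|\xi|^2),\qquad F(w')-F(w_*)=M\Pi\xi+O(|\xi|^2).
$$

Applying (10) to $w$ and $w'$, we obtain

$$
|F(w)-F(w_*)-M\Pi\xi|\le c\,\big(|\xi-\Pi\xi|+|\xi|^2\big).
$$

The left side is bounded on $\Omega$. After increasing $c$, the inequality therefore holds for all $w\in\Omega$.

Divide by $\sqrt T$ and take expectations. Lemma 4 gives

$$
\mathbb E\,\Big|\frac{F(w)-F(w_*)}{\sqrt T}-M\Pi Y\Big|\le c\,\big(\mathbb E|Y-\Pi Y|+\sqrt T\,\mathbb E|Y|^2\big)=O(\sqrt T).
$$

By the same lemma, the law of $M\Pi Y$ is within $O(\sqrt T)$ of $\mathcal N(0,MC_SM^\top)$. Since

$$
MC_SM^\top=J(X')H^+J(X')^\top=C(X',X'),
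$$

this proves (7).

For the last assertion, use the lower bound on the losses to choose $\Omega$ so large that

$$
\bar\ell(w)-\bar\ell(w_*)\ge2+\delta|w|^2/4\qquad(w\notin\Omega).
$$

By continuity at $w_*$, we have $\int e^{-(\bar\ell(w)-\bar\ell(w_*))/T}dw\ge c'e^{-1/T}$. For $T\le1$, the growth condition then gives

$$
\mathbb E_{p_T}\big[(1+|F(w)|)\,\mathbf 1_{w\notin\Omega}\big]\le ce^{-1/T}.
$$

Removing the conditioning thus changes the rescaled law by $O(T^{-1/2}e^{-1/T})$ in $W_1$. ∎

### A.3 Proofs for ReLU Networks

**Proof of Theorem 3.** We use the notation of setting (a). Put $\varphi(t):=\bar\ell(tw_*)$. Homogeneity gives $f_{tw_*}(X)=t^Lf_*$ for $t>0$, so

$$
0=\varphi'(1)=L\,r^\top f_*+\delta|w_*|^2 .
$$

In particular, $f_*\ne0$. Differentiating again and substituting this identity,

$$
\begin{aligned}
\varphi''(1)&=L^2f_*^\top\Lambda f_*+L(L-1)\,r^\top f_*+\delta|w_*|^2\\
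&=L^2f_*^\top\Lambda f_*-(L-2)\,\delta|w_*|^2 .
\end{aligned}
$$

Choose a box on which $w_*$ is an interior minimizer. Let $h:=\Lambda f_*$ and $s\in\mathbb R$. For small $\varepsilon$, testing the maximum that defines $\Phi$ at $(1+\varepsilon s)w_*$ gives

$$
\Phi(y+\varepsilon h)\ge-\varphi(1+\varepsilon s)+\varepsilon(1+\varepsilon s)^L\,h^\top f_* .
$$

By Lemma 1, the two sides agree to first order in $\varepsilon$. Comparing the second-order terms,

$$
\tfrac12h^\top C(X,X)h\ge sL\,h^\top f_*-\tfrac12s^2\varphi''(1)\qquad\text{for all }s.
$$

Since $h^\top f_*>0$, this forces $\varphi''(1)>0$. Maximizing over $s$ yields

$$
h^\top C(X,X)h\ge \frac{L^2(f_*^\top\Lambda f_*)^2}{\varphi''(1)}.
$$

The left side is at most $\rho\,h^\top\Lambda^{-1}h=\rho\,f_*^\top\Lambda f_*$, and the theorem follows. ∎

**Proof of Theorem 4.** Rescaling $(a_j,v_j)$ to $(ta_j,v_j/t)$ preserves the network. Stationarity in $t$ therefore gives $|a_j|=|v_j|$ for every neuron. Neurons with $a_j=0$ vanish throughout the piece of $w_*$. For the others, $n_j:=v_j/a_j$ is a unit vector.

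The piece is an open subset of a linear space. Its displacements are $u=(\alpha_j,\eta_j)_j$, where $\alpha_j\in\mathbb R$ and

$$
\eta_j\in\mathcal T_j:=\{x_i:v_j^\top x_i=0\}^\perp .
$$

On the piece, there are fixed vectors $g_j\in\mathcal T_j$ such that

$$
r^\top f_{w_*+u}(X)=\sum_j(a_j+\alpha_j)\,g_j^\top(v_j+\eta_j).
$$

Stationarity in $\eta_j$ gives $a_jg_j+\delta v_j=0$, that is, $g_j=-\delta n_j$. Hence $u^\top Ru=-2\delta\sum_j\alpha_j\,n_j^\top\eta_j$.

Set $\gamma_j:=\alpha_j+n_j^\top\eta_j$ and $e_j:=\alpha_j-n_j^\top\eta_j$. The variables $(\gamma_j/\sqrt2,\ e_j/\sqrt2,\ \Pi_j\eta_j)$ are orthonormal coordinates. In them,

$$
J(x)u=\sum_j\big[\gamma_j(v_j^\top x)_++a_j\chi_j(x)\,x^\top\Pi_j\eta_j\big],
$$

$$
u^\top Hu=u^\top J^\top\Lambda Ju+\delta\sum_j\big(e_j^2+|\Pi_j\eta_j|^2\big).
$$

The second identity gives admissibility and $\rho\le1$. For $u=w_*$, the last sum vanishes and $Ju=2f_*$. This vector is nonzero by the identity $\varphi'(1)=0$ above. Hence $\rho=1$.

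The kernel of $H$ consists of the vectors with $e_j=0$ and $\Pi_j\eta_j=0$ for all $j$, and with $\gamma$ in the null space of $[(v_j^\top x_i)_+]_{ij}$. So $\operatorname{range}H$ is obtained by restricting $\gamma$ to the row space.

On this range, $e^{-u^\top Hu/2}$ is proportional to the posterior for zero observations with noise $\Lambda^{-1}$, a flat prior on $\gamma$, and independent priors $e_j\sim\mathcal N(0,\delta^{-1})$ and $\Pi_j\eta_j\sim\mathcal N(0,\delta^{-1}\Pi_j)$. Posterior covariances do not depend on the observed values. The formula for $J(x)u$ now gives the stated model. ∎

**Verification of the example in Section 5.3.** For $a>0$, put $\mu:=av$. Near $\mu=(t,0)$, the loss, written in squared form, is at least

$$
\tfrac12(\mu_1+\mu_2-y_1)^2+\tfrac12(\mu_1-\mu_2-y_2)^2+\tfrac12\big((\mu_2)_+-y_3\big)^2+\delta|\mu| ,
$$

with equality at the stated weights. This function is convex because $y_3<0$. Its subdifferential at $(t,0)$ is

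$$
\{0\}\times[\,y_2-y_1,\ y_2-y_1-y_3\,],
$$

which contains zero. So the stated weights are a local minimum. On their piece, $\mu_2=0$ and hence $J(x_1)=J(x_2)$. The variance under $C$ is therefore zero.

In the linear model of [1], the linearized $\mu$ has prior covariance $(t/\delta)\operatorname{diag}(2,1)$. Its features are $x_1$, $x_2$ and $sx_3$, where $s\in[0,1]$ is the chosen ReLU derivative at zero. The posterior precision is diagonal, with entry $2+s^2+\delta/t$ for $\mu_2$. The difference of the first two outputs is $2\mu_2$. Its variance is $4/(2+s^2+\delta/t)$, which exceeds $1$ because $t>\delta$. ∎
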